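# Smallest fluctuations of the L₁-error for estimates of Poisson point process boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

When Geffroy's estimate of an $\alpha$-Lipschitzian boundary is tuned for the optimal speed $\rho_n=n^{-\alpha/(1+\alpha)}$, its $L_1$-error has Gaussian fluctuations of order $\sigma_n=n^{-(2\alpha+1)/(2\alpha+2)}$. We ask whether another estimate can have a more concentrated error, the intensity and the Lipschitz class being known. At the optimal speed, no estimate admits a normalization $o(\sigma_n)$ for all boundaries of the class. A larger error, however, can be exponentially more concentrated. For a risk $t\rho_n\to0$ with $t\to\infty$, the smallest worst-case variance is $\sigma_n^2\exp\{-(c+o(1))t^{1+1/\alpha}\}$, with an explicit constant $c$. The same exponent governs the normalizations of larger order than $1/n$ in central limit theorems for randomized estimates. We also find the sharp threshold, of order $(\ln n/n)^{\alpha/(1+\alpha)}$, above which the error can be made non-random with probability tending to one.

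**Key Words:** Extreme values, Poisson process, central limit theorem, lower bounds on fluctuations.

## 1 Introduction.

Consider the recovery of a set
$$D_f=\{(x,y)\in\mathbb R^2\mid 0\le x\le 1;\ 0\le y\le f(x)\}$$
from the points of a Poisson process of rate $n$ that fall in it. Geffroy [6] estimates $f$ by the largest ordinate observed in each of $k_n$ vertical cells. For an $\alpha$-Lipschitzian $f$, the choice $k_n\asymp n^{1/(1+\alpha)}$ gives the minimax speed $\rho_n$, see [11]. Girard and Jacob [9] prove that the $L_1$-error is then asymptotically normal, with a normalization of order $k_n^{1/2}/n\asymp\sigma_n$. They obtain a centering free of $f$ when $n=o(k_n^{3/4+\alpha})$, which costs a power of $n$ in the speed. Samples are treated in [7], and a central limit theorem for another support estimate is given in [1].

These theorems concern given estimates. In this Note, we ask how much of the fluctuation is imposed by the problem itself: *if the $L_1$-error has size $a_n$, how small can the normalization in its limit theorem be?* We know of no earlier work on this question.

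The closest results concern functionals. Reiß and Selk [13] show that $\sigma_n$ is the minimax rate for estimating $\int f$, and Reiß and Wahl [14] treat non-linear functionals. For an estimate lying below $f$, the error is $\int f$ minus a statistic. Thus [13] bounds its worst-case deviation from a known centering. This argument does not cover a centering that depends on $f$, nor an estimate that crosses the boundary. We shall see that crossing estimates can go far below $\sigma_n$. The trade-offs of Low [12] and of Derumigny and Schmidt-Hieber [4] bear on the variance of an estimate rather than on that of its loss. Devroye [5] gives upper bounds on the fluctuations of the $L_1$-error in density estimation.

Section 2 states lower bounds valid for all estimates, together with upper bounds that have the same constant in the exponent. The proofs are in Section 3.

## 2 Main results.

We observe the set $\Sigma_n$ of points of a Poisson process of known rate $n$ on $D_f$. A known rate $nc_n$, as in [9], is covered by writing $nc_n$ for $n$. Fix $\alpha\in(0,1]$, $L>0$ and $0<m<M$, and let
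$$\mathcal F=\{f:[0,1]\to[m,M]\ \mid\ |f(x)-f(x')|\le L|x-x'|^\alpha\text{ for all }x,x'\}.$$
An *estimate* $\tilde f_n$ is a jointly measurable function of $x$, of $\Sigma_n$ and possibly of an independent randomization, integrable in $x$. It may depend on $\mathcal F$ and need not belong to it. We denote by $P_f$ the underlying probability and put
$$\Delta_n(f)=\int_0^1|\tilde f_n(x)-f(x)|\,dx .$$
Let $\kappa_n=n^{1/(1+\alpha)}$, so that $\rho_n=\kappa_n/n$ and $\sigma_n=\kappa_n^{1/2}/n$. The answer is expressed through the area of a peak of height $h$,
$$S(h)=\int_{\mathbb R}(h-L|x|^\alpha)_+\,dx=\frac{2\alpha}{1+\alpha}L^{-1/\alpha}h^{1+1/\alpha},$$
and the quantity
$$\lambda_n(a)=nS(2a)=S(2)\,(a/\rho_n)^{1+1/\alpha}.$$
For $\alpha=1$, this is $4na^2/L$. Throughout, $\varepsilon\in(0,1)$ is arbitrary, and constants may depend on $\varepsilon$ and $\mathcal F$. The size $a_n$ of the error and the normalization $b_n$ are subject to:

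**(A1)** $a_n>0$ and $a_n\to0$.

**(A2)** $b_n>0$ and $nb_n\to\infty$.

**Theorem 1** *Assume* **(A1)**, **(A2)** *and let $\lambda_n=\lambda_n(a_n)$.*

*(i) Suppose that $b_n=o\left(\sigma_ne^{-(1+\varepsilon)\lambda_n/2}\right)$. For every sequence of estimates and all numbers $\mu_n(f)\le a_n$, there exists $f\in\mathcal F$ such that $(\Delta_n(f)-\mu_n(f))/b_n$ is not tight under $P_f$.*

*(ii) There is a constant $C$ such that, if $a_n\ge C\rho_n$ and $\sigma_ne^{-(1-\varepsilon)\lambda_n/2}\le b_n\le\sigma_n$, then some sequence of randomized piecewise constant estimates satisfies*
$$\frac{\Delta_n(f)-a_n}{b_n}\xrightarrow{d}N(0,1)\quad\text{uniformly in }f\in\mathcal F.$$

The boundary in (i) does not depend on $n$. Hence (i) also excludes limit theorems stated for each fixed $f$, like those of [9].

**Corollary 1** *Suppose that $\mu_n(f)=O(\rho_n)$ for each $f\in\mathcal F$ and that $0<b_n=o(\sigma_n)$. Then no sequence of estimates makes $(\Delta_n(f)-\mu_n(f))/b_n$ tight for every $f\in\mathcal F$. On the other hand, for $C$ large enough, there are randomized estimates such that $(\Delta_n(f)-C\rho_n)/\sigma_n\xrightarrow{d}N(0,1)$ uniformly on $\mathcal F$.*

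So the normalization of [9] has the best order possible at the optimal speed. Moreover, this speed is compatible with a limit theorem in which nothing depends on $f$.

The critical normalization $\sigma_ne^{-\lambda_n(a)/2}$ reaches $1/n$ when $\lambda_n(a)=\ln\kappa_n$, that is, when $a$ equals
$$a_n^*=\frac12\,L^{1/(1+\alpha)}\left(\frac{\ln n}{2\alpha n}\right)^{\alpha/(1+\alpha)}.$$
Beyond this point, the fluctuations can be removed altogether.

**Theorem 2**

*(i) There are non-randomized estimates and numbers $\mu_n(f)\le(1+\varepsilon)a_n^*$ such that*
$$\inf_{f\in\mathcal F}P_f\big(\Delta_n(f)=\mu_n(f)\big)\to1 .$$

*(ii) For every sequence of estimates and all numbers $\mu_n(f)\le(1-\varepsilon)a_n^*$, there exists $f\in\mathcal F$ such that*
$$\liminf_{n\to\infty}P_f\big(|\Delta_n(f)-\mu_n(f)|\le1/n\big)\le1/2 .$$

*(iii) The value $1/2$ is sharp. There are a constant $C$, non-randomized estimates and numbers $\mu_n(f)\le C\rho_n$ such that $\liminf_n\inf_{f\in\mathcal F}P_f(\Delta_n(f)=\mu_n(f))\ge1/2$.*

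The variance has the same exponent on both sides of $a_n^*$. Define
$$V_n(a)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm{Var}_f\,\Delta_n(f)\ \Big|\ \tilde f_n\text{ such that }\sup_{f\in\mathcal F}E_f\,\Delta_n(f)\le a\Big\}.$$

**Theorem 3** *There is a constant $C$ such that, whenever $C\rho_n\le a\le1/C$,*
$$\sigma_n^2\,e^{-(1+\varepsilon)\lambda_n(a)}\le V_n(a)\le\sigma_n^2\,e^{-(1-\varepsilon)\lambda_n(a)} .$$

The upper bounds come from an estimate that alternates between the two edges of a band of non-random area, built from Geffroy's extreme values. As long as $f$ stays in the band, the random parts of the error cancel exactly. Such estimates serve to locate the limits of the problem, and we do not propose them for drawing a boundary. The lower bounds show that, to first order in the exponent, no other device does better.

## 3 Proofs.

We write $\Delta$, $\tilde f$ and $\lambda$ for $\Delta_n$, $\tilde f_n$ and $\lambda_n(a)$, and $\Gamma_q$ for a sum of $q$ independent standard exponential variables. The condition $a\ge C\rho_n$ with $C$ large means that $\lambda$ is large.

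Two properties of the model will be used. First,
$$d_{TV}(P_f,P_{f'})\le n\int_0^1|f-f'|. \tag{3.1}$$
Second, let $f_1,\dots,f_K\le f^*$ be such that the sets $\{f_j<f^*\}$ are disjoint and $A_j=\int(f^*-f_j)\le A$. The likelihood ratios
$$dP_{f_j}/dP_{f^*}=e^{nA_j}\,\mathbb I\{\Sigma_n\subset D_{f_j}\}$$
are independent under $P_{f^*}$, with mean $1$ and variance at most $e^{nA}$. The Bessel and Cauchy–Schwarz inequalities give, for any $W$ integrable under $P_{f^*}$,
$$\sum_{j=1}^K|E_{f_j}W-E_{f^*}W|\le\left(Ke^{nA}\,\mathrm{Var}_{f^*}W\right)^{1/2}. \tag{3.2}$$
This is a case of the multivariate Hammersley–Chapman–Robbins inequality, see [4].

The theorems rest on four lemmas. The first builds the band. Its upper edge is a shifted moving average of extreme values, of the kind studied in [8].

**Lemma 3.1** *There is a constant $C_0$ with the following property. For every real $n\ge1$ and $a\in[C_0\rho_n,1/C_0]$, there exist an integer $k\le\kappa_n$, a number $t>0$ and non-randomized estimates $u^-,u^+$, constant on each of the $k$ equal subintervals of $[0,1]$, such that for all $f\in\mathcal F$, with $\omega=Lk^{-\alpha}$:*

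*(i) $u^-\le f$, $\int(u^+-u^-)=2t$ and $t+\omega\le(1-1/C_0)a$;*

*(ii) for every Borel set $R\subset[0,1]$, the variable $Z=2\int_R(f-u^+)_+$ satisfies*
$$P_f(Z>0)+nE_fZ+n^2\,\mathrm{Var}_fZ\le\kappa_ne^{-(1-\varepsilon)\lambda};$$

*(iii) $P_f(\min u^+<m/2)\le\kappa_n\exp(-nm/(2\kappa_n))$.*

**Proof:** Define $\eta>0$ by $(1-2\eta)^{1+1/\alpha}=1-\varepsilon/2$, and fix an integer $p\ge 1$ with $(p+1/2)^{-\alpha}\le\eta/16$. Put $w=(p+1/2)/k$ and $h=Lw^\alpha$, where $k$ is the smallest integer for which $h\le2(1-\eta)a$. Then $\omega\le\eta h/16$ and $k\asymp a^{-1/\alpha}$. For $C_0$ large, we also have $h\ge2(1-2\eta)a$, $2p/k\le\eta/8$ and $k\le\kappa_n$.

Let $I_1,\dots,I_k$ be the subintervals, and let $m_r$ and $M_r$ be the infimum and supremum of $f$ on $I_r$. Let $U_r$ be the largest ordinate observed above $I_r$, with $U_r=0$ if there is none. Extend these sequences by reflection: $U_{1-r}=U_r$ and $U_{k+r}=U_{k+1-r}$, and likewise for $m_r$. On $I_r$, set
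$$u^-=U_r-\omega,\qquad u^+=\frac1{2p+1}\sum_{|i|\le p}U_{r+i}+\chi_r(h+2\omega),$$
where $\chi_r=1$ if $p<r\le k-p$ and $\chi_r=2$ otherwise.

Proof of (i). Since $U_r\le M_r\le m_r+\omega$, we have $u^-\le f$. The reflected moving average preserves $\sum_{r=1}^kU_r$. Hence $2t=\omega+(1+2p/k)(h+2\omega)$ is non-random, and
$$t+\omega\le\frac h2\left(\frac{3\eta}{16}+\Big(1+\frac\eta8\Big)^2\right)\le\frac h2\Big(1+\frac\eta2\Big)\le\Big(1-\frac\eta2\Big)a .$$

Proof of (ii). The variables $\xi_r=(n/k)(m_r-U_r)_+$, $1\le r\le k$, are independent and satisfy $P_f(\xi_r>y)\le e^{-y}$. If $|z-i/k|\le1/(2k)$, then
$$M_r-m_{r+i}\le L\big((|i|+1)/k\big)^\alpha\le L|z|^\alpha+2\omega .$$
Integrating over $z\in[-w,w]$ shows that the average of $M_r-m_{r+i}$ over $|i|\le p$ is at most $h/(1+\alpha)+2\omega$.

Let $W_r$ be the sum of the $\xi_j$ with $1\le j\le k$ and $|j-r|\le p$. Each cell occurs at most $\chi_r$ times in the moving average, and $S(h)=2w\alpha h/(1+\alpha)$. Therefore, on $I_r$,
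$$f-u^+\le\frac{\chi_r}{2wn}W_r-\chi_r\frac{\alpha h}{1+\alpha}=\frac{\chi_r}{2wn}\big(W_r-nS(h)\big).$$
Now $kw\ge1$ and $nS(h)\ge(1-\varepsilon/2)\lambda$. So the contribution $Z_r$ of $I_r$ to $Z$ satisfies
$$0\le nZ_r\le2\big(W_r-(1-\varepsilon/2)\lambda\big)_+ .$$
The variable $W_r$ is stochastically smaller than $\Gamma_{2p+1}$, and $Z_r$, $Z_{r'}$ are independent when $|r-r'|>2p$. The left side of (ii) is thus at most $C_p\,k(1+\lambda)^{2p}e^{-(1-\varepsilon/2)\lambda}$, where $C_p$ depends only on $p$. This gives (ii) for $\lambda$ large.

Proof of (iii). It suffices to note that $u^+\ge\min_rU_r$ and $P_f(U_r<m/2)\le e^{-nm/(2k)}$. ∎

Split each $I_r$ into $2\nu$ equal intervals, and let $R$ be the union of every second one. Define the *alternating estimate* $u$ as $u^+$ on $R$ and $u^-$ on $R^c$. Using $|y|=-y+2y_+$ on $R$ and Lemma 3.1(i), we get, for every $\tau\ge0$,
$$\int_0^1|f-(u-\tau)|=t+r_\nu(f)+2\int_R(f-u^++\tau)_+ . \tag{3.3}$$
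Here $r_\nu(f)=\int_{R^c}f-\int_Rf$ is non-random, and $|r_\nu(f)|\le\omega\nu^{-\alpha}$.

We turn to the lower bounds. Fix $\eta\in(0,1/30)$ so small that
$$(1+\eta)\left(\frac{1+\eta}{1-15\eta}\right)^{1+1/\alpha}\le1+\frac\varepsilon4 . \tag{3.4}$$
Let $\mathcal S$ be the set of $f\in\mathcal F$ with $\max f<M$ that are constant on each of finitely many disjoint intervals of total length greater than $1-\eta$.

The next lemma is the main step, and it does not involve the Poisson structure. Its proof shows that, if the quantities $d$ below are small, then the estimate lies above $f$ at least about half of the time, and that it then exceeds $f$ by nearly the height of a peak. This accounts for the factor $2$ in $S(2a)$. We write $Q[\cdot]$ for expectation under $Q$.

**Lemma 3.2** *For each $f_0\in\mathcal S$ there is a constant $C_1$ with the following property. Let $0<a\le1/C_1$ and $\mathcal N=\{f\in\mathcal S\mid\|f-f_0\|_\infty\le C_1a\}$. Suppose given an estimate and, for each $f\in\mathcal N$, a number $\mu(f)\in[0,a]$ and a probability $Q_f$ on the sample space with $Q_f[\Delta(f)]\le a$. Put*
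$$d(f,f')=\mu(f')-\mu(f)-Q_f[\Delta(f')-\Delta(f)].$$
*Then there exist $K\le C_1a^{-1/\alpha}$ and functions $f_1,\dots,f_K\le f^*$ such that the segments $[f_j,f^*]$ lie in $\mathcal N$, the sets $\{f_j<f^*\}$ are disjoint, and*
$$\max_j\int(f^*-f_j)\le(1+\eta)\,S\Big(\frac{2a}{1-15\eta}\Big),\qquad\sum_{j=1}^K|d(f_j,f^*)|\ge\frac a{C_1}.$$

**Proof:** *Step 1: a finite set of profiles.* Write the total length of the intervals of constancy of $f_0$ as $1-\eta+3\eta_0$, with $0<\eta_0<\eta$. Let $\varphi(x)=(1-|x|^\alpha)_+$, whose integral is at most $1$. We choose successively:

- $H=\eta^{-1-1/\alpha}$ and $\ell_0=1+(2H+1)^{1/\alpha}$;
- $\ell$ such that $2\ell_0+4<\eta_0\ell$, and $\mathcal C=[\ell_0,\ell-\ell_0]$;
- an integer $N\ge H$ such that $\delta=H/N$ satisfies $\delta\ell\le\eta\int\varphi$;
- a set $\mathcal Z\subset\mathcal C$ of at most $\ell\eta^{-1/\alpha}=\eta\ell H$ points such that $\max_{z\in\mathcal Z}\varphi(x-z)\ge1-\eta$ on $\mathcal C$.

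None of these depends on $a$. Let $\mathcal G$ consist of the following functions on $[0,\ell]$:
$$g_i(x)=\min\{i\delta,\,x^\alpha,\,(\ell-x)^\alpha\},\qquad g_{i,z}(x)=g_i(x)+\varphi(x-z),\qquad0\le i\le2N,\ z\in\mathcal Z .$$
Within distance $1$ of $\mathcal C$ we have $g_i=i\delta$. Also $i\delta+1-|x-z|^\alpha\le z^\alpha-|x-z|^\alpha\le x^\alpha$, and symmetrically at $\ell$. Hence $g_{i,z}=\max\{g_i,\ i\delta+1-|\cdot-z|^\alpha\}$. All profiles are therefore $\alpha$-Lipschitzian with constant $1$. They take values in $[0,2H+1]$ and vanish at $0$ and $\ell$.

Call a pair $(g,g')$ of profiles *admissible* if $g\le g'$ and $\int(g'-g)\le(1+\eta)\int\varphi$. The pairs $(g_i,g_{i+1})$, $(g_{i+1},g_{i+1,z})$ and $(g_i,g_{i+1,z})$ are admissible.

*Step 2: the boundaries.* Let $h=2a/(1-15\eta)$ and $w=(h/L)^{1/\alpha}$, so that $S(h)=hw\int\varphi$. Fix $\delta_0>0$ so that removing a length $\delta_0$ from both ends of each interval of constancy loses less than $\eta_0$ in total. For $a$ small, what remains contains $K$ disjoint blocks $(x_j,x_j+\ell w)$ with
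$$1-\eta+\eta_0\le K\ell w\le1 .$$
For $\theta\in\mathcal G^K$, let $f_\theta(x)=f_0(x)+h\,\theta_j((x-x_j)/w)$ on block $j$, and $f_\theta=f_0$ elsewhere.

We check that $f_\theta\in\mathcal F$. The function $f_\theta-f_0$ is $\alpha$-Lipschitzian with constant $L$ and takes values in $[0,(2H+1)h]$. So only the case where $x$ is in a block and $x'$ is outside the corresponding interval of constancy needs attention. In that case
$$|f_0(x)-f_0(x')|\le L(|x-x'|-\delta_0)^\alpha\le L|x-x'|^\alpha-L\alpha\delta_0 .$$
For $a$ small, $(2H+1)h<\min\{L\alpha\delta_0,\,M-\max f_0\}$, so that $f_\theta\in\mathcal F$ and $\max f_\theta<M$.

In each block, a convex combination of two functions $f_\theta$ is constant on each of at most three intervals, of total length at least $(\ell-2\ell_0-4)w>(1-\eta_0)\ell w$. Such a combination therefore belongs to $\mathcal S$, and to $\mathcal N$ if $C_1$ is large.

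Write $f_{\theta,j,g}$ for the function obtained by replacing $\theta_j$ with $g$. Let $d^*$ be the maximum of $\sum_j|d(f_{\theta,j,g^{(j)}},f_\theta)|$ over all $\theta$ and all profiles $g^{(j)}$ with $(g^{(j)},\theta_j)$ admissible. Since $Kwh\ge a/\ell$, it suffices to prove that
$$\zeta:=\frac{|\mathcal G|\,d^*}{\eta Kwh}>\frac1N .$$
Suppose, on the contrary, that $\zeta\le1/N$.

*Step 3: averaging.* For $s\in[0,N]$, let $\pi_s$ be the following law on $\mathcal G$. With probability $1-\eta$, take $g_{\lfloor s+NV\rfloor}$ with $V$ uniform on $[0,1]$. With probability $\eta$, take a uniform element of $\mathcal G$. Let $\mathbb E_s$ denote expectation over $\theta\sim\pi_s^{\otimes K}$.

The function $F(s)=\mathbb E_s\,\mu(f_\theta)$ is continuous, polynomial between consecutive integers, and takes values in $[0,a]$. Hence $F'(s)\le a/N$ at some non-integer $s$. Fix this $s$, let $q=\lfloor s\rfloor$, and put
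$$\bar\mu(g)=\frac1{Kwh}\sum_{j=1}^K\mathbb E_s\,\mu(f_{\theta,j,g}),\qquad T(g;x,y)=\frac1K\sum_{j=1}^K\mathbb E_s\,Q_{f_{\theta,j,g}}\Big((\tilde f-f_0)(x_j+wx)>hy\Big).$$
As $s$ increases, mass moves from $g_q$ to $g_{q+N}$ at rate $(1-\eta)/N$. Differentiating the product measure, as in the Margulis–Russo formula [15], gives
$$\bar\mu(g_{q+N})-\bar\mu(g_q)=\frac{NF'(s)}{(1-\eta)Kwh}\le\frac{a\ell}{(1-\eta)^2h}\le\ell . \tag{3.5}$$

Let $(g,g')$ be admissible. By independence of the coordinates of $\theta$,
$$\Big|\sum_j\mathbb E_s\,d(f_{\theta,j,g},f_{\theta,j,g'})\Big|=\frac1{\pi_s(g')}\Big|\mathbb E_s\sum_j\mathbb I\{\theta_j=g'\}\,d(f_{\theta,j,g},f_\theta)\Big|\le\frac{|\mathcal G|\,d^*}\eta .$$
The derivative of $y\mapsto|y-v|$ is $1-2\,\mathbb I\{v>y\}$ almost everywhere. So, after division by $Kwh$, this reads
$$\Big|\bar\mu(g')-\bar\mu(g)-\int_0^\ell\!\int_{g(x)}^{g'(x)}\big(1-2T(g;x,y)\big)\,dy\,dx\Big|\le\zeta\le\frac1N . \tag{3.6}$$
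Finally, define
$$\bar T(x,y)=\frac1N\sum_{i=q}^{q+N-1}T(g_i;x,i\delta+y),\qquad\Theta=\frac1\delta\int_{\mathcal C}\int_0^\delta\bar T(x,y)\,dy\,dx .$$
The function $\bar T$ takes values in $[0,1]$ and is non-increasing in $y$.

*Step 4: the estimate is often above the boundary.* Add (3.6) over the pairs $(g_i,g_{i+1})$, $q\le i<q+N$. The double integrals contribute $H(|\mathcal C|-2\Theta)$ on $\mathcal C$, and at least $-\eta\ell H$ outside $\mathcal C$. By (3.5),
$$H(|\mathcal C|-2\Theta)-\eta\ell H\le\ell+1 .$$
Since $|\mathcal C|\ge(1-\eta)\ell$ and $1/H\le\eta$, we obtain
$$\Theta\ge(1-4\eta)\,\ell/2 . \tag{3.7}$$

*Step 5: it is then far above.* Take (3.6) for $(g_i,g_{i+1,z})$ and subtract it for $(g_i,g_{i+1})$ and for $(g_{i+1},g_{i+1,z})$. The values of $\bar\mu$ cancel, which leaves
$$\int_0^\ell\!\int_0^{\varphi(x-z)}\Big[T\big(g_{i+1};x,(i+1)\delta+y\big)-T\big(g_i;x,(i+1)\delta+y\big)\Big]dy\,dx\le\frac3{2N}.$$
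Average over $q\le i<q+N$. The first term in the bracket averages to at least $\bar T(x,y)-1/N$, and the second to $\bar T(x,y+\delta)$. Thus
$$\int_0^\ell\!\int_0^{\varphi(x-z)}\big[\bar T(x,y)-\bar T(x,y+\delta)\big]dy\,dx\le\frac5{2N}.$$
The integrand is now non-negative. As $z$ runs over $\mathcal Z$, the domains of integration cover $\mathcal C\times[0,1-\eta]$. Moreover, by monotonicity,
$$\int_0^{1-\eta}\big[\bar T(x,y)-\bar T(x,y+\delta)\big]dy\ge\int_0^\delta\bar T(x,y)\,dy-\delta\,\bar T(x,1-\eta).$$
Summing over $z$, dividing by $\delta$ and using (3.7), we get
$$\int_{\mathcal C}\bar T(x,1-\eta)\,dx\ge\Theta-\frac{5|\mathcal Z|}{2H}\ge(1-9\eta)\frac\ell2 . \tag{3.8}$$

*Step 6: the error is too large.* We have $\pi_s(g_i)\ge(1-\eta)/N$ for $q<i<q+N$. In the error, keep only the blocks that carry one of these profiles, and the points where $\tilde f-f_\theta>(1-\eta)h$. By (3.8) and $1/N\le\eta$,
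$$\begin{aligned}a\ge\mathbb E_s\,Q_{f_\theta}[\Delta(f_\theta)]&\ge(1-\eta)^2Kwh\left(\int_{\mathcal C}\bar T(x,1-\eta)\,dx-\frac\ell N\right)\\&\ge(1-\eta)^3(1-11\eta)\frac h2\ \ge\ (1-14\eta)\frac h2\ >\ a .\end{aligned}$$
This contradiction proves the lemma. ∎

With $Q_f=P_f$, Lemma 3.2 bounds variances. To bound probabilities of intervals, we center the error at a robust location functional in the sense of Huber [10], and tilt $P_f$ accordingly.

**Lemma 3.3** *Let $f_0\in\mathcal S$ and $\gamma\in(1/2,1)$. There is a constant $C_2$ with the following property. Suppose that $C_2\rho_n\le a\le1/C_2$ and $(1+\varepsilon)\lambda\le\ln\kappa_n$, and let $b=\sigma_ne^{-(1+\varepsilon/2)\lambda/2}$. Then, for every estimate, there exists $f\in\mathcal S$ with $\|f-f_0\|_\infty\le C_2a$ such that*
$$P_f\big(y\le\Delta(f)\le y+b\big)<\gamma\quad\text{for all }y\in[0,a].$$

**Proof:** Suppose that each such $f$ has an interval $J_f=[y_f,y_f+b]$ with $y_f\in[0,a]$ and $P_f(\Delta(f)\in J_f)\ge\gamma$. Below, $C'$ denotes constants that do not depend on $n$, $a$, $C_2$ or the estimate.

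Let $\chi=\frac15\arccos((1-\gamma)/\gamma)$ and $B=b/\chi$. Put $\psi(y)=B\sin(y/B)$ for $|y|\le\pi B/2$, and $\psi(y)=B\,\mathrm{sign}(y)$ otherwise. Then $\psi'$ is non-negative and $1/B$-Lipschitzian. By continuity, there exists $\mu(f)\ge0$ such that
$$E_f\,\psi(Y_f)=0,\qquad\text{where }Y_f=\Delta(f)-\mu(f).$$
The distance from $\mu(f)$ to $J_f$ is at most $(\pi/2-5\chi)B$. Indeed, otherwise $|E_f\psi(Y_f)|>\gamma B\cos5\chi-(1-\gamma)B=0$. Hence
$$|Y_f|\le(\pi/2-4\chi)B\quad\text{on the event }\{\Delta(f)\in J_f\}. \tag{3.9}$$

Define $dQ_f=\psi'(Y_f)\,dP_f/E_f\psi'(Y_f)$. The denominator is positive by (3.9). We have $\mu(f)\le a+\pi B/2$, and $\Delta(f)\le a+\pi B$ holds $Q_f$-almost surely. Since $b\le\rho_n$, both bounds are at most $(1+\eta)a$ when $C_2$ is large.

Apply Lemma 3.2 with $(1+\eta)a$ in place of $a$. By (3.4), the resulting functions satisfy $\int(f^*-f_j)\le A:=(1+\varepsilon/4)\lambda/n$. The assumption on $\lambda$ gives $nb\ge e^{\varepsilon\lambda/4}$. Thus, for $C_2$ large,
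$$A/b\le2\lambda e^{-\varepsilon\lambda/4}\le1 . \tag{3.10}$$

Fix $j$, and put
$$X=\Delta(f^*)-\Delta(f_j),\qquad v_1=\mu(f^*)-\mu(f_j),\qquad v_0=Q_{f_j}[X].$$
Then $|X|\le A$, $|v_0|\le A$ and $d(f_j,f^*)=v_1-v_0$.

We first bound $v_1$ roughly, by a coupling argument in the spirit of [3]. Divide the segment $[f_j,f^*]$ into $\lfloor nA/(2\gamma-1)\rfloor+1$ equal parts. For consecutive division points $f,f'$, (3.1) gives $d_{TV}(P_f,P_{f'})<2\gamma-1$. The events $\{\Delta(f)\in J_f\}$ and $\{\Delta(f')\in J_{f'}\}$ therefore intersect. By (3.9), $|\mu(f)-\mu(f')|\le\pi B+A$. Summing these bounds yields
$$|v_1-v_0|\le C'\lambda b . \tag{3.11}$$

Next, consider the non-increasing function $\Psi(v)=E_{f_j}\psi(Y_{f_j}+X-v)$. It has three properties.

- $\Psi(v_1)=E_{f_j}\psi(Y_{f^*})=:e_j$.
- $|\Psi(v_0)|\le2A^2/B$. This follows from Taylor's formula at $Y_{f_j}$, whose first two terms have zero mean by the definitions of $\mu(f_j)$ and $v_0$.
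- $-\Psi'\ge\gamma\sin\chi$ on $[-2b,2b]$, by (3.9) and $|X|\le b=\chi B$.

Since $|v_0|\le b$, it follows that
$$\gamma\sin\chi\cdot\min\{|v_1-v_0|,\,b\}\le|e_j|+2A^2/B .$$
Together with (3.11), this gives $|d(f_j,f^*)|\le C'\lambda(|e_j|+A^2/b)$.

Sum over $j$ and apply (3.2) to $W=\psi(Y_{f^*})$, which is centered under $P_{f^*}$ and bounded by $B$. We obtain
$$a\le C'\lambda\left(K^{1/2}\,b\,e^{nA/2}+KA^2/b\right).$$
From $K\le C'a^{-1/\alpha}$ we get $K^{1/2}\sigma_n\le C'\rho_n\le C'a$ and $KA\le C'a$. Also $be^{nA/2}=\sigma_ne^{-\varepsilon\lambda/8}$. With (3.10), this gives $1\le C'\lambda^2e^{-\varepsilon\lambda/8}$, which is false when $C_2$ is large. ∎

A category argument now produces a boundary that does not depend on $n$.

**Lemma 3.4** *Suppose that $\lambda_n=\lambda_n(a_n)\to\infty$ and that $(1+\varepsilon)\lambda_n\le\ln\kappa_n$ for $n$ large. Let $\beta_n=\sigma_ne^{-(1+\varepsilon/2)\lambda_n/2}$. For every sequence of estimates, there exists $f\in\mathcal F$ such that*
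$$\liminf_{n\to\infty}\ \sup_{0\le y\le a_n}P_f\big(y\le\Delta_n(f)\le y+\beta_n\big)\le1/2 .$$

**Proof:** The closure $\bar{\mathcal S}\subset\mathcal F$ of $\mathcal S$ for the uniform norm is a non-empty complete metric space. Let $F_{n,\gamma}$ be the set of $f\in\bar{\mathcal S}$ such that $P_f(y\le\Delta_n(f)\le y+\beta_n)\ge\gamma$ for some $y\in[0,a_n]$.

This set is closed. Indeed, let $f_i\in F_{n,\gamma}$ converge to $f$, and pass to a subsequence along which the associated $y_i$ converge to some $y$. By (3.1) and $|\Delta_n(f_i)-\Delta_n(f)|\le\|f_i-f\|_\infty$, we have $P_f(y-\delta\le\Delta_n(f)\le y+\beta_n+\delta)\ge\gamma$ for every $\delta>0$. Letting $\delta\to0$ gives $f\in F_{n,\gamma}$.

If the lemma were false, $\bar{\mathcal S}$ would be covered by the closed sets $\bigcap_{n\ge n_0}F_{n,\gamma}$, with $n_0$ an integer and $\gamma\in(1/2,1)$ rational. By Baire's theorem, one of them would contain a ball of $\bar{\mathcal S}$ centered at some $f_0\in\mathcal S$. The assumptions imply $a_n\to0$ and $a_n/\rho_n\to\infty$, so this contradicts Lemma 3.3 for $n$ large. ∎

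**Proof of Theorem 1.** (i) For $n$ large, define $a_n'$ by $b_n=\sigma_ne^{-(1+\varepsilon)\lambda_n'/2}$, where $\lambda_n'=\lambda_n(a_n')$. Then $a_n'\ge a_n$ and $\lambda_n'\to\infty$. Moreover $(1+\varepsilon)\lambda_n'\le\ln\kappa_n$, since $nb_n\ge1$.

Let $\beta_n$ and $f$ be given by Lemma 3.4 for the sequence $(a_n')$. We have $\beta_n/b_n=e^{\varepsilon\lambda_n'/4}\to\infty$. Tightness at $f$ would therefore imply $P_f(y_n\le\Delta_n(f)\le y_n+\beta_n)\to1$ for $y_n=(\mu_n(f)-\beta_n/2)_+\in[0,a_n']$. This contradicts the lemma.

(ii) The idea is to lower the alternating estimate until a prescribed number of points lies above it. The area uncovered is then Gamma distributed, as for the stopping sets of [16].

Let $\vartheta=\varepsilon/4$. By thinning, split $\Sigma_n$ into independent Poisson processes $\Sigma'$ and $\Sigma''$ of rates $(1-\vartheta)n$ and $\vartheta n$. Apply Lemma 3.1 to $\Sigma'$, with $a=a_n$ and with $\vartheta$ in place of $\varepsilon$. Form the alternating estimate $u$, with $\nu$ so large that $\omega\nu^{-\alpha}=o(b_n)$. Put
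$$q=\big\lceil(\vartheta nb_n/2)^2\big\rceil,\qquad\Lambda(\tau)=\vartheta n\int_R(f-u^++\tau)_+,\quad\tau\in\mathbb R.$$
Then $q\to\infty$. Since $b_n\le\sigma_n$, we have $2q/(\vartheta n)\le\rho_n\le a_n-t$ for $C$ and $n$ large.

Let $\tau_n$ be the $q$-th smallest value of $u^+(x)-y$ over the points $(x,y)\in\Sigma''$ with $x\in R$, and let $\tau_n=0$ if there are fewer than $q$ such points. The estimate is
$$\tilde f_n=u-\tau_n-2\Big(a_n-t-\frac{2q}{\vartheta n}\Big)\mathbb I_{R^c}.$$

For the analysis, complete $\Sigma''$ by an independent Poisson process of the same rate on $[0,1]\times(-\infty,0)$, and define $\tau_n^*$ like $\tau_n$ from the completed process. Given $\Sigma'$, the values $u^+(x)-y$ form a Poisson process with continuous and unbounded cumulative intensity $\Lambda$. Hence $G=\Lambda(\tau_n^*)$ has the law of $\Gamma_q$.

By Lemma 3.1(ii), the mean and the variance of $\Lambda(0)=\vartheta nZ/2$ are both at most
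$$\kappa_ne^{-(1-\varepsilon/2)\lambda_n}\le4\vartheta^{-2}e^{-\varepsilon\lambda_n/2}\,q\le q/4,$$
provided that $C$ is large. Also $\int_R(u^+-f)\le t$, so that $\Lambda(m/2)\ge\vartheta n(m/4-t)>2q$ for $n$ large. By Chebyshev's inequality and Lemma 3.1(iii), the event
$$\Lambda(0)<q/2<G<2q<\Lambda(m/2),\qquad\min u^+\ge m/2,$$
has probability tending to one, uniformly on $\mathcal F$.

On this event $0<\tau_n^*<m/2$, so the added points play no role and $\tau_n=\tau_n^*$. On $R^c$ the estimate lies below $f$, and (3.3) gives
$$\Delta_n(f)=a_n+r_\nu(f)+\frac2{\vartheta n}(G-q).$$
Since $2q^{1/2}/(\vartheta n)\sim b_n$, the central limit theorem for $\Gamma_q$ gives the result. ∎

**Proof of Corollary 1.** Enlarging $b_n$ preserves tightness, so we may assume **(A2)**. Choose $a_n\to0$ with $a_n/\rho_n\to\infty$ so slowly that $b_n=o(\sigma_ne^{-\lambda_n(a_n)})$. For each $f$, replacing $\mu_n(f)$ by $\min\{\mu_n(f),a_n\}$ changes only finitely many terms. Theorem 1(i) then gives the first assertion. The second is Theorem 1(ii) with $a_n=C\rho_n$ and $b_n=\sigma_n$. ∎

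**Proof of Theorem 2.** (i) Apply Lemma 3.1 with $a=(1+\varepsilon)a_n^*$ and with $\varepsilon/4$ in place of $\varepsilon$. Take $\tilde f_n=u$ with $\nu=1$. By (3.3), $\Delta_n(f)=\mu_n(f)+Z$ with $\mu_n(f)=t+r_1(f)\le a$. Since $\lambda\ge(1+\varepsilon)\ln\kappa_n$,
$$P_f(Z>0)\le\kappa_n^{1-(1-\varepsilon/4)(1+\varepsilon)}\to0 .$$

(ii) Lemma 3.4 applies with $a_n=(1-\varepsilon)a_n^*$, and $n\beta_n\ge e^{\varepsilon\lambda_n/4}\to\infty$. Take $y=(\mu_n(f)-1/n)_+$.

(iii) We use rounding, a familiar device in the theory of replicable algorithms, where the barrier $1/2$ also appears [2]. Let $k=\lceil\kappa_n\rceil$, and define $\omega$, $\xi_r$ and $u^-$ as in the proof of Lemma 3.1. Put $I=\int u^-$. From $0\le M_r-U_r\le\omega+k\xi_r/n$ and independence, we get, uniformly on $\mathcal F$,
$$\int f-E_fI=O(\rho_n),\qquad\mathrm{Var}_fI=O(\rho_n^2/k).$$
Let $\tilde f_n=u^--(I-\rho_n\lfloor I/\rho_n\rfloor)$. Then $\tilde f_n\le f$ and $\Delta_n(f)=\int f-\rho_n\lfloor I/\rho_n\rfloor$.

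The event $|I-E_fI|<\rho_n/2$ has probability $1-O(1/k)$. On it, $\Delta_n(f)$ takes at most two values, both $O(\rho_n)$. It remains to let $\mu_n(f)$ be the more probable one. ∎

**Proof of Theorem 3.** For the upper bound, take $\tilde f_n=u$ with $\nu=1$. By (3.3) and Lemma 3.1,
$$E_f\Delta_n(f)\le(1-1/C_0)a+\rho_n\le a,\qquad\mathrm{Var}_f\,\Delta_n(f)=\mathrm{Var}_fZ\le\sigma_n^2e^{-(1-\varepsilon)\lambda}.$$

For the lower bound, consider any estimate whose risk is at most $a$ on $\mathcal F$. Apply Lemma 3.2 with $f_0\equiv m$, $Q_f=P_f$ and $\mu(f)=E_f\Delta(f)$. Then $d(f_j,f^*)=E_{f^*}\Delta(f^*)-E_{f_j}\Delta(f^*)$. Hence (3.2) and (3.4) give
$$\mathrm{Var}_{f^*}\Delta(f^*)\ge C_1^{-3}\,a^{2+1/\alpha}\,e^{-(1+\varepsilon/4)\lambda}.$$
Since $a^{2+1/\alpha}\ge\rho_n^{2+1/\alpha}=\sigma_n^2$, the right side exceeds $\sigma_n^2e^{-(1+\varepsilon)\lambda}$ when $C$ is large. ∎

## References

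[1] Biau, G., Cadre, B., Mason, D. M. and Pelletier, B. (2009) Asymptotic normality in density support estimation. *Electron. J. Probab.*, **14**, 2617–2635.

[2] Chase, Z., Moran, S. and Yehudayoff, A. (2023) Stability and replicability in learning. *Proc. 64th IEEE Symposium on Foundations of Computer Science.*

[3] Chatterjee, S. (2019) A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, **47**(4), 2140–2171.

[4] Derumigny, A. and Schmidt-Hieber, J. (2023) On lower bounds for the bias-variance trade-off. *Ann. Statist.*, **51**(4), 1510–1533.

[5] Devroye, L. (1988) The kernel estimate is relatively stable. *Probab. Theory Related Fields*, **77**, 521–536.

[6] Geffroy, J. (1964) Sur un problème d'estimation géométrique. *Publications de l'Institut de Statistique de l'Université de Paris*, **XIII**, 191–200.

[7] Geffroy, J., Girard, S. and Jacob, P. (2006) Asymptotic normality of the $L_1$-error of a boundary estimator. *J. Nonparametr. Statist.*, **18**(1), 21–31.

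[8] Girard, S. and Jacob, P. (2004) Extreme values and kernel estimates of point processes boundaries. *ESAIM: Probab. Statist.*, **8**, 150–168.

[9] Girard, S. and Jacob, P. Asymptotic normality of the $L_1$-error for Geffroy's estimate of Poisson point process boundaries. HAL: hal-00383170.

[10] Huber, P. J. (1964) Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

[11] Korostelev, A. P. and Tsybakov, A. B. (1993) *Minimax theory of image reconstruction.* Lecture Notes in Statistics, **82**, Springer-Verlag, New York.

[12] Low, M. G. (1995) Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, **23**(3), 824–835.

[13] Reiß, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23**(2), 1022–1055.

[14] Reiß, M. and Wahl, M. (2019) Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli*, **25**(4A), 2597–2619.

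[15] Russo, L. (1981) On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, **56**, 229–237.

[16] Zuyev, S. (1999) Stopping sets: Gamma-type results and hitting properties. *Adv. Appl. Probab.*, **31**(2), 355–366.
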